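# On Two-Stage Stochastic Knapsack Problems with or without Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage stochastic knapsack problem of Kosuch and Lisser, items are packed before their weights are known, and whole items are added or removed afterwards. Allowing fractions of items in the second stage gives an upper bound. We show that, after a small random perturbation of the first-stage rewards, this relaxation has with high probability *exactly the same optimal first-stage solution* as the original problem.

We assume that the $n$ weights are independent, of comparable size and have a uniform component, that the capacity is proportional to $n$, and that the first-stage rewards are bounded away from the second-stage prices. Up to logarithmic factors, independent Gaussian noise of size $n^{-1/4}$ suffices. If the rewards also share a random term of constant size, then $n^{-1/2}$ suffices, and this exponent is optimal. As a consequence, the two-stage problem can with high probability be solved exactly in polynomial time, without ever evaluating its objective. A probability constraint with level bounded away from 1 is allowed. For the algorithm, this level must be slightly perturbed too.

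## 1 Introduction

The knapsack problem asks for a most valuable set of items whose total weight respects a capacity. When the weights are random, the choice has to be made before one knows whether it fits.

Single-stage models either limit the probability of an overload or charge a penalty proportional to it. Branch-and-bound methods [2], pseudo-polynomial algorithms [5] and approximation schemes [3] are available for various cases. Kosuch and Lisser [9] introduced a two-stage model in which an overload is repaired by removing whole items and unused capacity is filled by adding whole items. A carrier that cannot split shipments is in this situation. The objective is now the expected optimal value of a random knapsack problem. Having no way to evaluate it exactly, they bounded it from above by relaxing the second stage and from below by estimating the wasted capacity. For items of similar weight their bounds were numerically very close, but they do not identify an optimal solution.

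Later results do not identify one either. For weights given by a list of scenarios, Kosuch [8] proved that two-stage knapsack problems are hard to approximate. For continuous distributions, even two-stage linear programs are #P-hard [7]. Convex approximations of integer recourse come with bounds on the error in *value* [13], and Dey, Molinaro and Xu [4] bound the integrality gap of random two-stage packing programs with finitely many scenarios. Beier and Vöcking [1] obtain exact solutions of randomly perturbed binary programs in polynomial time, but they start from a pseudo-polynomial algorithm. We know of no such algorithm for the present problem.

Our first aim is to show that, for independent weights of comparable size and perturbed rewards, the integrality of the second stage typically has no effect on the optimal first-stage decision. The precise assumptions are (A1)–(A3) below. They cover normal weights truncated to a fixed positive interval, but not untruncated ones. Our second aim is to deduce an exact polynomial-time algorithm. To our knowledge, no result of either kind was known for this model.

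A bound on values cannot achieve this. The gap between the two objectives can be of order $n^{-1/2}$, while the usual isolation argument [1, 12] separates the best solution from the second best by only about $\tau/n$ under noise of size $\tau$. We therefore study how the gap *varies* from one solution to another. Apart from a term depending on the total mean weight, the variation can be charged to the items that change, and the charges of all $n$ items together amount to only about $n^{-1/2}$. The charges depend on the solution, so we need an isolation lemma that allows such dependence.

Section 2 states the model and the results. Section 3 bounds the variation of the gap, and section 4 proves that the relaxation is exact. Section 5 presents the algorithm, and section 6 shows that the exponent $1/2$ cannot be improved.

## 2 Mathematical formulation and main results

We are given a capacity $c$ and items $[n]=\{1,\dots,n\}$. Item $i$ has a random weight $\chi_i$ with mean $\mu_i$. Per unit of weight, it earns $r_i$ if packed in the first stage and $\bar r_i$ if added in the second. Removal costs $d$ per unit, and we normalize $d=1$. For a set $B$ write $\chi(B)=\sum_{i\in B}\chi_i$, $\mu(B)=\sum_{i\in B}\mu_i$ and
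$$P_B(t)=\mathbb P\{\chi(B)>t\},\qquad U(B)=\mathbb E[(\chi(B)-c)^+].$$

**The Two-Stage Stochastic Knapsack Problem (TSKP)**
$$\max_{S\subseteq[n]}\ F(S)=\sum_{i\in S}r_i\mu_i+\mathbb E[\mathcal Q(S,\chi)]\qquad\text{s.t.}\quad \mathbb P\{\chi(S)\le c\}\ge p,$$
$$\mathcal Q(S,\chi)=\max\Big\{\sum_{i\in Y^+}\bar r_i\chi_i-\chi(Y^-):\ Y^+\subseteq[n]\setminus S,\ Y^-\subseteq S,\ \chi(S)+\chi(Y^+)-\chi(Y^-)\le c\Big\}.$$

In [9] exchanges are forbidden: $Y^-=\emptyset$ if $\chi(S)\le c$, and $Y^+=\emptyset$ otherwise. Our theorems hold with and without this rule. The choice $p=0$ removes the probability constraint.

The *continuous recourse problem* (CRKP) has the same feasible sets $S$, but fractions of items may be added or removed. We denote its objective by $G$ and call $g=G-F$ the *recourse gap*.

We make the following assumptions, for some $\alpha\in(0,1/4]$.

**(A1)** The weights are independent and lie in $[\alpha,1]$. The law of each $\chi_i$ is a mixture in which the uniform law on some interval of length $\alpha$ has mass $\alpha^2$.

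**(A2)** $c\ge\alpha n$, $\ P_{[n]}(c)\ge\alpha$ and $0\le p\le1-\alpha$.

**(A3)** $r_i=r_i^0+\lambda+\tau z_i$, where $\bar r_i\ge0$ and $\bar r_i+2\alpha\le r_i^0\le1-2\alpha$. The $z_i$ are standard normal and $\lambda$ is uniform on $[-\tau_0,\tau_0]$, all independent. Here $0<\tau\le\alpha/(6\sqrt{\log n})$ and $0\le\tau_0\le\alpha/4$.

The bounded ratio in (A1) is a form of the similar-items assumption of [9, subsection 4.4]. The mixture condition holds if $\chi_i$ has a density of at least $\alpha$ on an interval of length $\alpha$. Otherwise the laws, the $\bar r_i$ and the $r_i^0$ are arbitrary. The rewards are known to the decision maker. The probabilities in the theorems refer to the perturbation, since the weights are already integrated out in $F$ and $G$.

Let $\ell=\alpha^{-1}\log n$. The notation $\tilde O(\cdot)$ hides a power of $\ell$ with an absolute exponent.

**Theorem 2.1.** *Under (A1)–(A3), the TSKP and the CRKP have the same unique optimal solution, except with probability*

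*(a) $\tilde O\big((\tau^2\sqrt n)^{-1/3}\big)$ if $\tau_0=0$;*

*(b) $\tilde O\big((\tau\tau_0\sqrt n)^{-1/2}\big)$ if $\tau_0>0$.*

**Theorem 2.2.** *Assume (A1)–(A3), and that the distribution functions of the weights can be evaluated in polynomial time to any inverse-polynomial accuracy. Let $p=0$, or let $p$ be drawn independently with a density of at most $n$ on $[0,1-\alpha]$. Then a deterministic polynomial-time algorithm returns the optimal solution of the TSKP, with the same bounds on the failure probability as in Theorem 2.1.*

The bounds are void unless $n$ exceeds a large power of $\ell$, so we assume that it does. With a large absolute constant $\kappa_0$, put
$$\epsilon=n^{-30},\qquad k_0=\lceil\kappa_0\alpha^{-4}\log n\rceil,\qquad k=\lceil k_0/\alpha\rceil,\qquad k'=\lceil8k/\alpha^2\rceil .$$
Call $z$ *moderate* if $\max_i|z_i|\le3\sqrt{\log n}$. This fails with probability at most $n^{-3}$. For moderate $z$ and any $|\lambda|\le\alpha/2$,
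$$\bar r_i+\alpha\le r_i\le1-\alpha\quad\text{for all } i.\tag{1}$$

### 2.1 Properties of the TSKP and the CRKP

**Property 1.** Number the items so that $\bar r_1\ge\dots\ge\bar r_n$. Put $\bar r_0=1$, $\bar r_{n+1}=0$ and $w_j=\bar r_j-\bar r_{j+1}$. Thus $\sum_{j=0}^n w_j=1$ and $w_0\ge\alpha$.

Up to the term $-\chi(S)$, the second stage is a knapsack problem with unit price 1 for $i\in S$ and $\bar r_i$ for $i\notin S$. Its continuous version is solved greedily, needs no exchange, and has value $\sum_jw_j\min\{c,\chi(S\cup[j])\}$. Hence
$$G(S)=\sum_{i\in S}r_i\mu_i+\sum_{i\notin S}\bar r_i\mu_i-\sum_{j=0}^nw_jU(S\cup[j]),\tag{2}$$
and for $i\notin S$,
$$G(S+i)-G(S)=(r_i-\bar r_i)\mu_i-\sum_{j<i}w_j\,\mathbb E\int_0^{\chi_i}P_{S\cup[j]}(c-u)\,du.\tag{3}$$
Discarding the one fractional item shows that $0\le g\le1$. Note that $g$ does not depend on the $r_i$. If all $\bar r_i$ are equal, then $G$ is, up to an additive constant, the simple recourse objective used as an upper bound in [9].

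**Property 2.** Let $|B|=N\ge k$. Apart from a part of mass at most $\epsilon$, the law of $\chi(B)$ has a compactly supported $C^2$ density $f_B$ with
$$\|f_B\|_\infty\le\|f_B'\|_1=\tilde O(N^{-1/2}),\qquad\|f_B'\|_\infty\le\|f_B''\|_1=\tilde O(N^{-1}).\tag{4}$$
Indeed, by Chernoff's bound, at least $\alpha^2N/2$ weights come from their uniform components, except with probability $\epsilon$. A sum of $J$ such uniform variables has a unimodal density with maximum $O(\alpha^{-1}J^{-1/2})$, so its derivative has $L^1$ norm of the same order. Splitting the uniform variables into two halves gives the second derivative. Convolution and mixing preserve these bounds.

The uniform component also gives $\operatorname{Var}\chi_i\ge\alpha^4/12$ and, for an absolute $\kappa>0$,
$$|\mathbb E\,e^{\mathrm i\xi\chi_i}|\le1-\kappa\alpha^4\min\{1,\xi^2\}.\tag{5}$$
We will use Taylor's formula in the form
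$$|\mathbb E\,\psi(t-\chi(D))-\psi(t-\mu(D))|\le|D|\,\|\psi''\|_\infty.\tag{6}$$

**Property 3.** Let $X$ be the family of feasible $S$ with $\alpha/8\le P_S(c)\le1-\alpha/8$. It does not depend on the rewards. By Hoeffding's inequality, every $S\in X$ has $|\mu(S)-c|=\tilde O(\sqrt n)$, and so $|S|\ge7c/8$. *Under (1), all optimal solutions of both problems lie in $X$.*

To see this, note that such a solution $S$ is within 1 of the optimum of the CRKP. Let $K=\lceil3/\alpha^2\rceil$.

Suppose that $P_S(c)<\alpha/8$. Then $P_S(c-K)<\alpha/4$, trivially if $|S|\le c-K$ and by (4) otherwise. By (A2), at least $K$ items lie outside $S$. Add the first $K$ of them in increasing order. The set stays feasible, and by (3) each step gains at least $\mu_i(\alpha-\alpha/4)\ge\alpha^2/2$. The total gain exceeds 1, a contradiction.

Suppose that $P_S(c)>1-\alpha/8$. Then $P_S(c+K)>1-\alpha/4$ by (4). Remove any $K$ items. By (3) each step gains at least $\mu_i(1-r_i-\alpha/4)\ge\alpha^2/2$, again a contradiction.

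## 3 Bounding the variation of the recourse gap

We split the gap according to the item at which the greedy solution stops, and study how each part depends on the other items and on the capacity.

### 3.1 The gap at a given break item

Give each item $i$ a *packed* copy with price 1 and a *waiting* copy with price $\bar r_i$. The $2n$ copies receive independent weights, each with the law of its item, and $e_b$ denotes the price of copy $b$. Order the packed copies by index, followed by the waiting copies by index. A solution $S$ corresponds to the set $A(S)$ of packed copies of $S$ and waiting copies of $[n]\setminus S$.

Let $A$ be a set of at most $n$ copies, let $b\in A$, and let $W_b^A$ be the total weight of the predecessors of $b$ in $A$. Then $b$ is the *break item* if $\theta=c-W_b^A$ lies in $[0,\chi_b)$.

Describe the final content of the knapsack by its symmetric difference $\Delta$ with the set of predecessors of $b$. Let $\Delta^-$ consist of the predecessors in $\Delta$, and let $\Delta^+=\Delta\setminus\Delta^-$. The loss against the continuous solution is
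$$\sum_{i\in\Delta}|e_i-e_b|\chi_i+e_b\cdot\text{slack},\qquad\text{slack}=\theta+\chi(\Delta^-)-\chi(\Delta^+).$$
Call $\Delta$ *admissible* if the slack is nonnegative and, when exchanges are forbidden, all its copies are of the same kind as $b$.

Let $\Gamma_b^A(\theta)$ be the least loss of an admissible $\Delta\subseteq A$, and let $\gamma_b^A(\theta)$ be the least loss subject to $|\Delta|\le k'$. Set both to zero for $\theta\notin[0,\chi_b)$. Both lie in $[0,1]$ and can only increase when copies other than $b$ are deleted from $A$. For $A=A(S)$,
$$g(S)=\sum_{b\in A}\mathbb E\,\Gamma_b^A(c-W_b^A).$$

To measure how prices vary near $b$, give packed copies the level 2 and waiting copies the level $\bar r_i$. Extend $A$ by infinitely many dummies, of level 3 on the left and level $-1$ on the right. Define the *spread*
$$\omega_b^A=(\text{level of the $k$-th predecessor})-(\text{level of the $k$-th successor})+1/n .$$
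Summed over all elements, dummies included, the level differences telescope to $8k$. Deletions can only increase each remaining difference. So for $C\subseteq A$ we have $\omega_b^C\ge\omega_b^A$ for $b\in C$, and
$$\sum_{b\in A}\omega_b^A\le8k+1,\qquad\sum_{b\in C}(\omega_b^C-\omega_b^A)\le\sum_{b\in A\setminus C}\omega_b^A.\tag{7}$$

The next lemma is a version of Lueker's theorem on random subset sums [11]. The idea of repairing a greedy solution near the break item goes back to [10].

**Lemma 3.1.** *Let $|B|=k_0$. With probability at least $1-\epsilon$, for every $t$ with $|t-\chi(B)/2|\le1$ there is $T\subseteq B$ with $t-2\epsilon\le\chi(T)\le t$.*

*Proof.* Put $s=t-\epsilon-\chi(B)/2$ and $\phi(x)=(\sin(x/2)/(x/2))^2$. By Fourier inversion, the average of $(1-|\chi(T)-t+\epsilon|/\epsilon)^+$ over all $T\subseteq B$ is $\epsilon/2\pi$ times
$$\int\phi(\epsilon\xi)\cos(\xi s)\prod_{i\in B}\cos(\xi\chi_i/2)\,d\xi .$$
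As $|s|\le3/2$, the integrand is positive for $|\xi|\le1$. It is at least an absolute constant for $|\xi|\le k_0^{-1/2}$.

For $|\xi|>1$, (5) gives $\mathbb E\cos^2(\xi\chi_i/2)\le1-\kappa\alpha^4/2$, and so $\mathbb E\prod_i|\cos(\xi\chi_i/2)|\le\epsilon^3$. Since $\int\phi(\epsilon\xi)\,d\xi=2\pi/\epsilon$, Markov's inequality shows that with probability at least $1-\epsilon$ this range contributes at most $2\pi\epsilon$ in absolute value, for all $s$ at once. The integral is then positive. □

**Lemma 3.2.** *With probability at least $1-\epsilon$, we have $\gamma_b^A\le k\omega_b^A$ and $\gamma_b^A\le\Gamma_b^A+2\epsilon$ for all $\theta$.*

*Proof.* Suppose first that $b$ has $k$ predecessors and $k$ successors that may be used in $\Delta$. Let $e^-$ and $e^+$ be the prices of the $k$-th predecessor and the $k$-th successor. Assume the event of Lemma 3.1 for the set $B$ of the first $k_0$ successors.

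Put the nearest predecessors into $\Delta^-$ until $\theta+\chi(\Delta^-)$ is within 1 of $\chi(B)/2$. At most $k$ are needed. Then choose $\Delta^+\subseteq B$ with slack in $[0,2\epsilon]$. This gives
$$\gamma_b^A\le k(e^--e^+)+2\epsilon\le k\omega_b^A.\tag{8}$$
If $b$ lacks such neighbours, then $\omega_b^A\ge1$ and the first inequality is trivial.

For the second, take an optimal $\Delta$ for $\Gamma_b^A(\theta)$ of least size. We may assume $|\Delta|>k'$. If $\Delta^-\ne\emptyset$, the slack is below 1, since otherwise a copy could be dropped from $\Delta^-$ at no loss. In all cases, therefore, $|\chi(\Delta^+)-\chi(\Delta^-)|\le1$.

One of $\Delta^\pm$ has more than $4k/\alpha^2$ elements, so both have at least $3k/\alpha$. Thus (8) applies. Moreover, each of $\Delta^\pm$ contains at least $k/\alpha$ copies at distance at least $k$ from $b$. The loss of $\Delta$ is then at least $k(e^--e^+)$, and (8) finishes the proof. □

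Put $H_b^A(u)=\mathbb E\,\gamma_b^A(u-W_b^A)$. For $A=A(S)$ we obtain
$$g(S)=\sum_{b\in A}H_b^A(c)+O(n\epsilon).\tag{9}$$

### 3.2 Influence of the other items

**Lemma 3.3.** *Let $b$ have at least $c/4$ predecessors in $A$. Then $\|H_b^A\|_\infty=\tilde O(\omega_b^An^{-1/2})$. Moreover, there are numbers $\pi_i^{A,b}\ge0$, $i\in A$, with sum $\tilde O(n^{-1/2})$, such that for all $D\subseteq A-b$ and all real $u$,*
$$0\le\mathbb E\big[(\gamma_b^{A\setminus D}-\gamma_b^A)(u-W_b^A)\big]\le2k\,\omega_b^{A\setminus D}\sum_{i\in D}\pi_i^{A,b}.\tag{10}$$

*Proof.* By (4), $\mathbb P\{0\le u-W_b^A<1\}=\tilde O(n^{-1/2})$. Lemma 3.2 now gives the first claim.

Fix a total order on sets of copies. Let $\Delta^A(\theta)$ be the first minimizer in the definition of $\gamma_b^A(\theta)$, or $\emptyset$ if $\theta\notin[0,\chi_b)$. Partition the predecessors of $b$ into $k'+1$ parts of nearly equal size. The minimizer avoids some part $Z$, and then $\Delta^A(\theta)=\Delta^{A\setminus Z}(\theta)$.

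The function $\Delta^{A\setminus Z}(\cdot)$ is independent of $\chi(Z)$. Conditioning on the weights outside $Z$ therefore gives, for all $u$,
$$\mathbb P\{i\in\Delta^A(u-W_b^A)\}\le\sum_Z\Big(\|f_Z\|_\infty\,\mathbb E\int\mathbb 1\{i\in\Delta^{A\setminus Z}(\theta)\}\,d\theta+\epsilon\Big)=:\pi_i^{A,b}.$$
Minimizers have at most $k'$ elements, so by (4) these numbers sum to $\tilde O(n^{-1/2})$.

The difference in (10) vanishes unless $\Delta^A$ meets $D$. By Lemma 3.2 it is at most $k\omega_b^{A\setminus D}$ outside an event of probability $\epsilon$. Increasing each $\pi_i^{A,b}$ by $n^{-3/2}$ absorbs this event. □

### 3.3 Dependence on the capacity

The variable $W_b^A$ is spread over a range of length $\sqrt n$, which suggests that $H_b^A$ is smooth at that scale. However, $\gamma_b^A$ depends on the same weights as $W_b^A$. We separate the two by deleting blocks of doubling size.

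**Lemma 3.4.** *Let $b$ have at least $c/2$ predecessors in $C$, and put $\omega=\omega_b^C$. There is a $C^2$ function $\psi$ with*
$$\|H_b^C-\psi\|_\infty=\tilde O(\omega n^{-3/2}),\qquad\|\psi'\|_\infty=\tilde O(\omega n^{-1}),\qquad\|\psi''\|_\infty=\tilde O(\omega n^{-3/2}).$$

*Proof.* Let $J$ be maximal with $2^Jk\le c/16$, and let $C_0=C$. For $j=0,\dots,J$, consider the predecessors of $b$ in $C_j$ other than the $k$ nearest. Obtain $C_{j+1}$ by deleting the $2^jk$ of them with smallest $\pi_i^{C_j,b}$.

At most $c/8$ copies are deleted in total, so there are always at least $c/4$ candidates. The spread of $b$ stays equal to $\omega$. By Lemma 3.3, the functions
$$h_j(u)=\mathbb E\big[(\gamma_b^{C_j}-\gamma_b^{C_{j+1}})(u-W_b^{C_j})\big]\quad(j\le J),\qquad h_{J+1}=H_b^{C_{J+1}}$$
all satisfy $\|h_j\|_\infty=\tilde O(2^j\omega n^{-3/2})$.

We have $W_b^C=W_b^{C_j}+\chi(C\setminus C_j)$, and the last term is independent of the weights in $C_j$. Telescoping gives
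$$H_b^C(u)=h_0(u)+\sum_{j=1}^{J+1}\mathbb E\,h_j\big(u-\chi(C\setminus C_j)\big).$$
Take $\psi=\sum_{j=1}^{J+1}h_j*f_{C\setminus C_j}$. It differs from $H_b^C$ by at most $\|h_0\|_\infty+(J+1)\epsilon$.

Since $|C\setminus C_j|\ge2^{j-1}k$, (4) bounds the first derivative of the $j$-th term by $\tilde O(2^{j/2}\omega n^{-3/2})$ and its second derivative by $\tilde O(\omega n^{-3/2})$. Summing the $O(\log n)$ terms proves the lemma. □

### 3.4 Bound on the overall variation

A copy with fewer than $c/4$ predecessors is never the break item. Thus (7), (9) and Lemma 3.3 give
$$0\le g(S)=\tilde O(n^{-1/2})\quad\text{for all }S\subseteq[n].\tag{11}$$

**Proposition 3.5.** *There are $\beta=\tilde O(1/n)$ and numbers $L_i(S)\ge0$ with $\sum_{i=1}^nL_i(S)=\tilde O(n^{-1/2})$, none depending on the first-stage rewards, such that for all $S,S'\in X$,*
$$|g(S)-g(S')|\le\sum_{i\in S\triangle S'}\big(L_i(S)+L_i(S')\big)+\beta\,|\mu(S)-\mu(S')|.$$

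*Proof.* By Property 3 and Hoeffding's inequality, there is an integer $M$ with $\sqrt n\le M=\tilde O(\sqrt n)$ such that $\mathbb P\{|\chi(S)-c|\ge\alpha M\}\le\epsilon$ for all $S\in X$.

For $A=A(S)$, let $N(A)$ consist of its last $2M$ packed and first $2M$ waiting copies, or all of them if there are fewer. Identify an item with its copy in $A$. Let $L_i(S)$ be a sufficiently large power of $\ell$ times
$$n^{-3/2}+n^{-1}\mathbb 1\{i\in N(A)\}+n^{-1/2}\omega_i^A+\sum_b\omega_b^A\pi_i^{A,b},$$
where $b$ runs over the copies in $A$ with at least $c/4$ predecessors. The bound on $\sum_iL_i(S)$ follows from (7) and Lemma 3.3.

Let $S'\ne S$ and put $A'=A(S')$, $C=A\cap A'$, $D=A\setminus C$ and $D'=A'\setminus C$. Each item of $S\triangle S'$ has one copy in $D$ and the other in $D'$. Put
$$\delta=|S\triangle S'|,\qquad m=|D\cap N(A)|+|D'\cap N(A')|.$$
If $\delta>c/4$ or $m\ge M$, the claim follows from (11). Assume that neither holds.

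Let $C^*$ consist of the last $M$ packed and first $M$ waiting copies of $C$. As $m<M$, we have $C^*\subseteq N(A)\cap N(A')$. Every $b\in C^*$ has at least $5c/8-M\ge c/2$ predecessors in $C$. A copy in $C\setminus C^*$ can be the break item of $A$ only if $|\chi(S)-c|\ge\alpha M$, so it contributes at most $\epsilon$ to (9).

*Step 1: keeping only the common copies.* Let $D_b$ be the set of predecessors of $b$ in $D$, and define
$$\tilde g(S)=\sum_{b\in C^*}\mathbb E\,\gamma_b^C(c-W_b^A)=\sum_{b\in C^*}\mathbb E\,H_b^C(c-\chi(D_b)).$$
By (9) and Lemma 3.3,
$$|g(S)-\tilde g(S)|=\tilde O\Big(n^{-1/2}\sum_{b\in D}\omega_b^A+\sum_{b\in C^*}\omega_b^C\sum_{i\in D}\pi_i^{A,b}+n\epsilon\Big).$$
Write $\omega_b^C=\omega_b^A+(\omega_b^C-\omega_b^A)$. By (7), the second part contributes $\tilde O(n^{-1/2}\sum_{b\in D}\omega_b^A)$. Hence $|g(S)-\tilde g(S)|\le\frac12\sum_{i\in S\triangle S'}L_i(S)$. The same holds for $S'$, with $D_b'$ and $\tilde g(S')$ defined from $D'$.

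*Step 2: shifting the capacity.* By Lemma 3.4 and (6),
$$|\tilde g(S)-\tilde g(S')|=\sum_{b\in C^*}\omega_b^C\cdot\tilde O\big(n^{-1}|\mu(D_b)-\mu(D_b')|+n^{-3/2}\delta\big).$$
The set $D_b$ differs from the packed part of $D$ only inside $N(A)$, and likewise for $D_b'$. So $|\mu(D_b)-\mu(D_b')|\le|\mu(S)-\mu(S')|+m$. By (7), the total is
$$\tilde O\big(n^{-1}|\mu(S)-\mu(S')|+n^{-1}m+n^{-3/2}\delta\big).$$
The first term defines $\beta$. The other two are covered by the remaining half of the charges $L_i(S)+L_i(S')$. □

## 4 Exactness of the continuous recourse problem

### 4.1 Isolation with margins that depend on the solution

The next proof adapts the shifting argument of Ta-Shma [14] for the isolation lemma [12]. Equal margins correspond to the stability radius, which Friedlander [6] studies for perturbed linear programs over 0/1 polytopes. Here the margins must vary with the solution.

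**Lemma 4.1.** *Let $\Psi$ be any function on a nonempty family $\mathcal S$ of subsets of $[n]$. For $S\in\mathcal S$, let $a_i(S)\ge0$ with $\sum_ia_i(S)\le\Lambda$. Except with probability $\tilde O(\Lambda/\tau)+n^{-3}$, the maximizer $S$ of $\Psi_z(S)=\Psi(S)+\tau\sum_{i\in S}\mu_iz_i$ satisfies*
$$\Psi_z(S)-\Psi_z(S')>\sum_{i\in S\triangle S'}a_i(S)\quad\text{for all }S'\in\mathcal S,\ S'\ne S.$$

*Proof.* Let $R_S$ be the set of moderate $z$ for which $S$ is the unique maximizer. Ties have probability zero, so these sets have total probability at least $1-n^{-3}$.

Define $y(S)$ by $y_i(S)=\pm a_i(S)/(\tau\mu_i)$, with the plus sign for $i\in S$. On $R_S+y(S)$ the claimed inequalities hold for $S$. In particular, the shifted sets are disjoint.

Since $\|y(S)\|_1\le\Lambda':=\Lambda/(\alpha\tau)$, the shift multiplies the Gaussian density at a moderate point by at least $\exp(-3\Lambda'\sqrt{\log n}-\Lambda'^2/2)$. Summing over $S$ proves the lemma. □

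### 4.2 Rewards with a common random term

For fixed $z$ and real $\lambda$, write the objective of the CRKP as $G_\lambda=G_0+\lambda\mu(\cdot)$. Let $T_\lambda$ be its first maximizer over $X$ in a fixed order. Then $\mu(T_\lambda)$ is nondecreasing in $\lambda$. Put
$$\lambda_1=\tau_0+2\beta,\qquad V=\mu(T_{\lambda_1})-\mu(T_{-\lambda_1}).$$

**Proposition 4.2.** *Let $\tau_0,V_0,\eta>0$. The TSKP and the CRKP have the same unique optimal solution, except with probability*
$$\mathbb P\{V>V_0\}+\tilde O\Big(\frac{n^{-1/2}+\eta}{\tau}+\frac{V_0}{n\tau_0\eta}\Big).$$

*Proof.* By Property 3 it suffices to compare the maximizers over $X$. Let $S$ be that of $F$, and let $T=T_\lambda$. Put $\eta_\lambda=\mu(T_{\lambda+2\beta})-\mu(T_{\lambda-2\beta})$.

Monotonicity gives $\int_{-\tau_0}^{\tau_0}\eta_\lambda\,d\lambda\le4\beta V$. So for each $z$ with $V\le V_0$, we have $\eta_\lambda\le\eta$ except with probability $2\beta V_0/(\tau_0\eta)$.

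The optimality of $T_{\lambda\pm2\beta}$ and of $T$ gives
$$G_\lambda(S)\pm2\beta\mu(S)\le G_\lambda(T)\pm2\beta\mu(T_{\lambda\pm2\beta}).$$
When $\eta_\lambda\le\eta$, it follows that
$$G(T)-G(S)\ge2\beta\big(|\mu(S)-\mu(T)|-\eta\big).\tag{12}$$

Now fix $\lambda$. Apply Lemma 4.1 to $F$ with margins $L_i(\cdot)$, and to $G$ with margins $2L_i(\cdot)+2\beta\eta$. Except with probability $\tilde O((n^{-1/2}+\eta)/\tau)$, both maximizers are unique, and $S\ne T$ implies
$$F(S)-F(T)>\sum_{i\in S\triangle T}L_i(S),\qquad G(T)-G(S)>2\sum_{i\in S\triangle T}L_i(T)+2\beta\eta .$$
Average the second inequality with (12) and add the first. This yields
$$g(T)-g(S)>\sum_{i\in S\triangle T}\big(L_i(S)+L_i(T)\big)+\beta|\mu(S)-\mu(T)|,$$
which contradicts Proposition 3.5. □

*Proof of Theorem 2.1(b).* Let $s=(\tau\tau_0\sqrt n)^{-1/2}$. We may assume $s\le1$. By Property 3, we always have $V\le V_0$ for some $V_0=\tilde O(\sqrt n)$. With $\eta=s\tau$, the bound of Proposition 4.2 is $\tilde O(s)$. □

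### 4.3 Independent rewards

Independent noise can imitate a very small common term. To exploit this we need a better bound on $V$. It comes from the fact that two solutions with different mean weights gain in total when the heavier passes an item to the lighter.

**Lemma 4.3.** *There is $v_0=\tilde O(1)$ with the following property. Let $S,S'\in X$ and $\delta=|S\triangle S'|$, and suppose that $v=\mu(S)-\mu(S')\ge v_0(1+\delta/\sqrt n)$. Let $i=\min(S\setminus S')$. Then $S-i$ and $S'+i$ are feasible, and*
$$G(S-i)+G(S'+i)\ge G(S)+G(S')+n^{-1/2}.$$

*Proof.* We take $v_0$ to be a sufficiently large power of $\ell$. Since $v=\tilde O(\sqrt n)$, we have $\delta\le c/4$ and $|S\cap S'|\ge c/2$.

For $0\le j<i$, put $B_j=(S-i)\cup[j]$ and $B_j'=S'\cup[j]$. By the choice of $i$, $\mu(B_j)-\mu(B_j')\ge v-1\ge0$. Apply (6) to the nonincreasing function $\psi(t)=\int_t^\infty f_{B_j\cap B_j'}$, whose second derivative is $\tilde O(1/n)$ by (4). We obtain
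$$P_{B_j}(t)-P_{B_j'}(t)\ge-\tilde O(\delta/n)\quad\text{for all }t.\tag{13}$$

For $j=0$ we need a positive bound. Let $\sigma^2$ and $\sigma'^2$ be the variances of $\chi(S)$ and $\chi(S')$. They lie in $[\alpha^5n/24,\,n]$ and differ by at most $\delta$. For $\zeta=(c-\mu(S))/\sigma$ and $\zeta'=(c-\mu(S'))/\sigma'$, this gives
$$\zeta'-\zeta\ge v/\sqrt n-\tilde O(\delta/n).$$

Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, the distribution functions of the two standardized sums are within $\tilde O(n^{-1/2})$ of $\Phi$. As $S,S'\in X$, both $\Phi(\zeta)$ and $\Phi(\zeta')$ lie in $[\alpha/10,1-\alpha/10]$. Hence $\Phi'\ge\alpha/20$ on $[\zeta,\zeta']$, and
$$P_S(c+1)-P_{S'}(c-1)\ge\Phi(\zeta')-\Phi(\zeta)-\tilde O(n^{-1/2})\ge\frac{\alpha v}{40\sqrt n}.\tag{14}$$

Thus $P_{S'+i}(c)\le P_{S'}(c-1)\le P_S(c)$, so $S'+i$ is feasible. So is $S-i$, being a subset of $S$. By (3), the total gain is
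$$\sum_{j<i}w_j\,\mathbb E\int_0^{\chi_i}(P_{B_j}-P_{B_j'})(c-u)\,du\ \ge\ \frac{\alpha^3v}{40\sqrt n}-\tilde O(\delta/n)\ \ge\ n^{-1/2},$$
where we used (14) for $j=0$ and (13) for the other terms. □

*Proof of Theorem 2.1(a).* Let $s=(\tau^2\sqrt n)^{-1/3}$. We may assume that $1/s$ exceeds a large power of $\ell$.

Introduce a common term with $\tau_0=s\tau/\sqrt n$. This amounts to shifting $z$ by a vector of Euclidean length at most $s$, so the law of the rewards changes by at most $s$ in total variation. It therefore suffices to treat the new model. Since $n\tau_0\ge s^{-2}$, we have $2\beta\le\tau_0$, and so $\lambda_1\le2s\tau/\sqrt n\le\alpha/2$.

Let $S=T_{\lambda_1}$, $S'=T_{-\lambda_1}$ and $\delta=|S\triangle S'|$. Apply Lemma 4.1 to $G_{\lambda_1}$ with all margins equal to $8v_0s\tau/n$. Except with probability $\tilde O(s)$, $z$ is moderate and
$$8v_0s\tau\delta/n\le G_{\lambda_1}(S)-G_{\lambda_1}(S')\le2\lambda_1V\le4s\tau V/\sqrt n .$$
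That is, $v_0\delta/\sqrt n\le V/2$.

If $V\ge2v_0$, Lemma 4.3 applies and gives a total gain of at least $n^{-1/2}$ for $G_0$. But by Property 3, $S$ and $S'$ maximize $G_{\lambda_1}$ and $G_{-\lambda_1}$ over all feasible sets. The gain is therefore at most $2\lambda_1<n^{-1/2}$, a contradiction.

Hence $\mathbb P\{V>2v_0\}=\tilde O(s)$. With $V_0=2v_0$ and $\eta=s\tau$, Proposition 4.2 bounds the failure probability by $\tilde O\big(s+(s^2\tau^2\sqrt n)^{-1}\big)=\tilde O(s)$. □

## 5 Dynamic programming algorithm

It remains to solve the CRKP. We use dynamic programming over moments, as De [3] did for the chance-constrained knapsack problem. The nested sets in (2) allow us to accumulate the recourse terms along the way.

Approximate the first 65 cumulants of each $\chi_i$ to within $n^{-22}$ by integer multiples of $n^{-22}$. The *signature* of a set consists of its size and the sums of these approximations. There are polynomially many signatures.

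Rounding the weights to a grid of mesh $n^{-30}$ yields these approximations in polynomial time. Convolution on the grid also yields $U(B)$ and, by (4), $P_B(c)$ to within $n^{-9}$.

**Lemma 5.1.** *If $B$ and $B'$ have the same signature, then $|P_B(t)-P_{B'}(t)|\le n^{-8}$ for all $t\ge c$, and hence $|U(B)-U(B')|\le n^{-7}$.*

*Proof.* If $|B|\le c$, both probabilities vanish. Otherwise we compare the characteristic functions of $\chi(B)$ and $\chi(B')$.

For $|\xi|\ge n^{-1/3}$, both have modulus at most $\epsilon$ by (5). For $|\xi|\le n^{-1/3}$, the cumulant expansion shows that their logarithms differ by $O(n^{-21}+n|\xi|^{66})=O(n^{-21})$.

Together with (4), this bounds the Fourier transform of $f_B-f_{B'}$ by $\min\{n^{-20},2\xi^{-2}\}$. So $\|f_B-f_{B'}\|_\infty=O(n^{-10})$. Integrating over $[t,n]$ gives the first claim, and $U(B)=\int_c^nP_B(t)\,dt$ gives the second. □

**Algorithm 5.1**

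1. Set $\mathcal L_n=\{\emptyset\}$.
2. For $j=n-1,\dots,0$, form the sets $T$ and $T\cup\{j+1\}$ for all $T\in\mathcal L_{j+1}$. For each signature, keep in $\mathcal L_j$ one such set $T'$ with the largest computed value of
$$\operatorname{val}_j(T')=\sum_{i\in T'}(r_i-\bar r_i)\mu_i-\sum_{j'\ge j}w_{j'}U(T'\cup[j']).$$
3. Among the $S\in\mathcal L_0$ whose computed $P_S(c)$ is at most $1-p+n^{-7}$, return one with the largest computed $\operatorname{val}_0(S)$.

*Proof of Theorem 2.2.* We may assume that $\tau\ge n^{-1/2}$ and that $z$ is moderate. All values are computed to within $n^{-8}$, and the running time is polynomial. Let $\mathrm{OPT}(p)$ be the optimal value of the CRKP at level $p$, and let $p'=p-2n^{-7}$.

Start from an optimal $S$ at level $p$. For $j=n-1,\dots,0$, replace $S\setminus[j]$ by the member of $\mathcal L_j$ with the same signature. By induction, the replaced set was among the candidates in step 2. So $\operatorname{val}_j$ drops by at most $2n^{-8}$. The sets $S\cup[j']$ with $j'<j$ keep their signatures, so the remaining terms of (2) change by at most $n^{-7}$.

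The final set has the original signature and passes the test in step 3. Thus the output is feasible at level $p'$ and has value at least $\mathrm{OPT}(p)-n^{-5}$.

If $p=0$, then $\mathrm{OPT}(p')=\mathrm{OPT}(p)$. For random $p$, note that $\mathrm{OPT}$ is monotone with range $O(n)$. The density bound gives $\mathbb E[\mathrm{OPT}(p')-\mathrm{OPT}(p)]=O(n^{-5})$, so this difference is at most $n^{-4}$ except with probability $O(1/n)$.

Finally, fix $p$ and $\lambda$, and apply Lemma 4.1 at level $p'$ with all margins $n^{-3}$. Except with probability $O(1/n)$, only one set feasible at level $p'$ is within $n^{-3}$ of $\mathrm{OPT}(p')$. Both the output and the optimum at level $p$ are such sets, so they coincide. The algorithm therefore solves the CRKP, and Theorem 2.1 completes the proof. □

## 6 Lower bound on the size of the perturbation

For constant $\alpha$ and $\tau_0$, Theorem 2.1(b) applies as soon as $\tau$ exceeds $n^{-1/2}$ by a power of $\log n$. This is sharp up to that power, even for identically distributed weights.

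**Proposition 6.1.** *There are instances without exchanges that satisfy (A1)–(A3) with $\alpha=1/100$ and have the following property. If $\tau=o((n\log n)^{-1/2})$, then for every permitted $\tau_0$ the optimal solutions of the TSKP and the CRKP differ with probability tending to 1.*

*Proof.* Let all weights be uniform on $[1/2,1]$, let $p=0.95$, and let $c$ be the $p$-quantile of the sum of $n-1$ weights. The feasible sets are exactly the proper subsets of $[n]$.

Put $\bar r_i=0$ and $r_i^0=3/4$ for $i\ge2$. Put $\bar r_1=1/8$ and $r_1^0=3/4+\rho$, with $\rho\in[0,1/8]$ chosen below. For moderate $z$, (3) shows that adding an item to a set of size at most $n-2$ increases $G$ by more than $1/4$. By (11) it also increases $F$ for large $n$. So both optima are of the form $S_i=[n]-i$.

Let $t=c-\chi(S_1)$. The removal costs have the same law for all $S_i$. Hence, for $i\ge2$,
$$g(S_1)-g(S_i)=a_n:=\tfrac18\,\mathbb E\big[t\,\mathbb 1\{0\le t<\chi_1\}\big],$$
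and $a_n=\Theta(n^{-1/2})$ by the local limit theorem. Without perturbation,
$$G(S_1)-G(S_i)=\tfrac18\,\mathbb E\min\{t^+,\chi_1\}-\tfrac34\rho .$$
The first term lies in $[a_n,3/32]$, so we can choose $\rho$ to make this difference $a_n/2$. Then $F(S_1)-F(S_i)=-a_n/2$.

The term $\lambda$ affects all $S_i$ equally, and a moderate $z$ changes these differences by $o(a_n)$. Thus $S_1$ is the optimum of the CRKP but not of the TSKP. □

## 7 Conclusion

Under (A1)–(A3) and with enough noise, the continuous recourse problem gives more than an upper bound: with high probability its optimal first-stage decision is that of the two-stage problem, whether or not exchanges are allowed. For equal second-stage rewards, this applies to the simple recourse problem of [9] with binary first-stage variables. When the level of the probability constraint is also perturbed, or the constraint is absent, the decision can be computed in polynomial time.

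The degree of our polynomial is large, and we have not tried to reduce it. Theorem 2.1 applies equally to any other exact method for the relaxation. Without a common random term, we do not know what happens for noise between $n^{-1/2}$ and $n^{-1/4}$. Weights without a bounded ratio and problems with several capacity constraints also remain open.

## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[2] A. Cohn and C. Barnhart. The stochastic knapsack problem with random weights: A heuristic approach to robust transportation planning. In *Proceedings of TRISTAN III*, 1998.

[3] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *Proceedings of SODA*, 2018. arXiv:1712.00918.

[4] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

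[5] B. Fortz, M. Labbé, F. Louveaux, and M. Poss. Stochastic binary problems with simple penalties for capacity constraints violations. *Mathematical Programming*, 138:199–221, 2013.

[6] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[7] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[8] S. Kosuch. Approximability of the two-stage stochastic knapsack problem with discretely distributed weights. *Discrete Applied Mathematics*, 165:192–204, 2014.

[9] S. Kosuch and A. Lisser. On two-stage stochastic knapsack problems with or without probability constraint. Preprint, January 2010.

[10] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability – Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.

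[11] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12:51–62, 1998.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[13] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization*, 26:426–447, 2016.

[14] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, 2015.
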